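\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Kronecker product proof of Baik's formula for the circular
unitary ensemble with periodic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the circular unitary ensemble with $nL$ eigenvalues and weight
$w(z^{\lambda L})$, where $n,\lambda,L$ are positive integers and $w\ge 0$ has
a finite positive integral. Baik showed that its correlation kernel is the
product of a Dirichlet kernel and the kernel of an ensemble of $n$ eigenvalues,
and deduced the limits of all correlation functions as $L\to\infty$. We prove
this by observing that the moment matrix is a Kronecker product with an identity
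matrix. No orthogonal polynomial is computed, and the Christoffel--Darboux
formula is not used. The same observation gives the limits, for fixed $w$,
when the number of eigenvalues per period tends to any positive real number.
\end{abstract}

\section{Introduction and results}

When a potential oscillates on the scale of the eigenvalue spacing, it remains
visible in the local statistics of a large random matrix. For the circular
unitary ensemble, Baik \cite{Baik} described this effect by an exact
factorization of the correlation kernel. The purpose of this paper is to give
a simpler proof of that factorization.

Let $w$ be a measurable function from the unit circle to $[0,\infty)$.
Our standing assumption is
\begin{equation}\label{eq:w0}
  0<w_0<\infty, \qquad w_0:=\int_0^{2\pi} w(e^{i\theta})\,d\theta .
\end{equation}
This covers every weight $w=e^{-V}$ allowed in \cite{Baik}, where the
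orthonormal polynomials are assumed to exist. For positive integers $N$ and
$\Lambda$, put $w_\Lambda(z)=w(z^\Lambda)$ and consider the probability density
\begin{equation}\label{eq:density}
  p_{N,\Lambda}(\theta_1,\dots,\theta_N)
  =\frac1{Z_{N,\Lambda}}\prod_{1\le a<b\le N}|e^{i\theta_a}-e^{i\theta_b}|^2
   \prod_{a=1}^N w_\Lambda(e^{i\theta_a})
\end{equation}
on $[0,2\pi]^N$. Thus $N$ eigenvalues share $\Lambda$ periods of the potential.

Forrester \cite{Forrester} found the one-point and two-point functions
of~\eqref{eq:density} for $\Lambda=N$. Baik found all correlation functions
for $N=nL$ and $\Lambda=\lambda L$. His main result is Theorem~\ref{thm:main}
below, and Theorems~\ref{thm:dos}--\ref{thm:slow} are the consequences he drew
from it. We keep his numbering. His proof of Theorem~\ref{thm:main}, the only
one we know of in the literature, has two steps:
\begin{itemize}
\item the orthogonal polynomials of $w_{\lambda L}$ and their norms are
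expressed through those of $w_\lambda$ (these are the sieved polynomials,
see \cite{IsmailLi});
\item the result is substituted in the Christoffel--Darboux formula for the
circle, which is quoted from \cite{Szego}.
\end{itemize}
The second step could be replaced by a summation over residue classes, as is
done for planar ensembles in \cite[Lemma 2.1]{ByunYang} and the works cited
there. That route still needs the first step.

We use neither step. In the basis of monomials the kernel is $u^*T^{-1}u$ for
a vector $u$ and a moment matrix $T$. Both $u$ and $T$ are Kronecker products,
and so the kernel is a product. The rotational symmetry behind this is the one
that Baik uses. The saving comes from applying it to the moments directly,
without orthogonalizing. The whole proof is Lemma~\ref{lem:kron} and the one
line after Theorem~\ref{thm:main}. It also extends to the case when $N/\Lambda$
has an irrational limit, which is not treated in \cite{Baik}; see
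Section~\ref{sec:general}.

The ingredients are classical. The expression of the kernel through the inverse
moment matrix is the Aitken--Berg--Collar theorem \cite[Theorem 2.1]{Simon}.
Sorting exponents by their residues is how Rains \cite[Theorem 1.3]{Rains}
found the eigenvalue distribution of a power of a Haar unitary matrix, and the
resulting block structure of Toeplitz matrices is known; see \cite{Barusseau}
for a version with Blaschke products. What we add is their combination into a
proof of Baik's theorem. None of the cited results is assumed below.

\subsection{Moment matrices}

For $\theta\in\R$, define the column vectors
\begin{equation}
  v_N(\theta)=\Big(e^{i(j-\frac{N-1}2)\theta}\Big)_{j=0}^{N-1},
  \qquad
  u_{N,\Lambda}(\theta)=\sqrt{w_\Lambda(e^{i\theta})}\;v_N(\theta),
\end{equation}
and the moment matrix
\begin{equation}\label{eq:T}
  T_{N,\Lambda}
  =\int_0^{2\pi}u_{N,\Lambda}(\theta)\,u_{N,\Lambda}(\theta)^*\,d\theta
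  =\bigg[\int_0^{2\pi}e^{i(j-k)\theta}w_\Lambda(e^{i\theta})\,d\theta
   \bigg]_{j,k=0}^{N-1}.
\end{equation}
This matrix is positive definite by~\eqref{eq:w0}, since a nonzero polynomial
has finitely many zeros. Summing a geometric series gives
\begin{equation}\label{eq:D}
  v_N(\theta)^*v_N(\varphi)=D_N(\theta-\varphi),
  \qquad D_N(x):=\frac{\sin(Nx/2)}{\sin(x/2)}.
\end{equation}
Here and below, such quotients are extended by continuity.

\begin{lemma}\label{lem:kron}
For positive integers $n,\lambda,L$,
\begin{equation}\label{eq:kron}
  u_{nL,\lambda L}(\theta)=u_{n,\lambda}(L\theta)\otimes v_L(\theta),
  \qquad
  T_{nL,\lambda L}=T_{n,\lambda}\otimes I_L .
\end{equation}
\end{lemma}

\begin{proof}
Write $j=qL+r$ with $0\le q<n$ and $0\le r<L$. Then
$j-\frac{nL-1}2=(q-\frac{n-1}2)L+(r-\frac{L-1}2)$, which gives the first
identity. Hence the $n\times n$ block of $T_{nL,\lambda L}$ belonging to the
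residues $r,s$ is
\[
  \int_0^{2\pi}F(L\theta)\,e^{i(r-s)\theta}\,d\theta,
  \qquad\text{where $F=u_{n,\lambda}u_{n,\lambda}^*$ is $2\pi$-periodic.}
\]
For $r=s$ this is $T_{n,\lambda}$. For $r\ne s$ it is zero, because the
substitution $\theta\mapsto\theta+\frac{2\pi}L$ multiplies it by
$e^{2\pi i(r-s)/L}\ne1$.
\end{proof}

\subsection{Correlation functions}

The correlation kernel is
\begin{equation}\label{eq:K}
  K_{N,\Lambda}(\theta,\varphi)
  =u_{N,\Lambda}(\theta)^*\,T_{N,\Lambda}^{-1}\,u_{N,\Lambda}(\varphi).
\end{equation}
This is exactly the kernel written $K_{N,\Lambda}(e^{i\theta},e^{i\varphi})$
in \cite{Baik}, including its phase. Indeed, that kernel is by definition
$(Cu_{N,\Lambda}(\theta))^*\,Cu_{N,\Lambda}(\varphi)$, where the rows of the
square matrix $C$ list the coefficients of the first $N$ orthonormal
polynomials of $w_\Lambda$. Orthonormality says that $CT_{N,\Lambda}C^*=I_N$,
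so $C^*C=T_{N,\Lambda}^{-1}$. We have no further use for these polynomials.

\begin{theorem}[Baik]\label{thm:main}
Assume~\eqref{eq:w0}. For all positive integers $n,\lambda,L$ and all
$\xi,\eta\in\R$,
\begin{equation}\label{eq:main}
  K_{nL,\lambda L}\Big(\frac\xi L,\frac\eta L\Big)
  =\frac{\sin(\frac12(\xi-\eta))}{\sin(\frac1{2L}(\xi-\eta))}\,
   K_{n,\lambda}(\xi,\eta).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kron} and~\eqref{eq:D}, the left-hand side is
\[
  \big(u_{n,\lambda}(\xi)\otimes v_L(\tfrac\xi L)\big)^*
  \big(T_{n,\lambda}^{-1}\otimes I_L\big)
  \big(u_{n,\lambda}(\eta)\otimes v_L(\tfrac\eta L)\big)
  =K_{n,\lambda}(\xi,\eta)\,D_L(\tfrac{\xi-\eta}L). \qedhere
\]
\end{proof}

Since $v_1=1$ and $T_{1,\lambda}=w_0$, the last factor in~\eqref{eq:main} is
explicit for $n=1$:
\begin{equation}\label{eq:K1}
  K_{1,\lambda}(\xi,\eta)
  =\frac{\sqrt{w(e^{i\lambda\xi})\,w(e^{i\lambda\eta})}}{w_0}.
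\end{equation}

\bigskip

We turn to the consequences for the eigenvalues. The $m$-point correlation
function, $1\le m\le N$, and the density of states are
\begin{equation}
  R_m^{N,\Lambda}(\theta_1,\dots,\theta_m)
  =\frac{N!}{(N-m)!}\int_{[0,2\pi]^{N-m}}p_{N,\Lambda}\,
   d\theta_{m+1}\cdots d\theta_N,
  \qquad \rho_{N,\Lambda}=\frac1N R_1^{N,\Lambda}.
\end{equation}
They are linked to the kernel by the Gaudin--Mehta formula \cite{Mehta,TW}.
This standard formula does not involve periodicity, and it is quoted without
proof in \cite{Baik}. For completeness we include the familiar proof by volumes
(compare \cite{HKPV}).

\begin{lemma}[Gaudin--Mehta]\label{lem:GM}
For $1\le m\le N$, we have
$R_m^{N,\Lambda}(\theta_1,\dots,\theta_m)
=\det[K_{N,\Lambda}(\theta_a,\theta_b)]_{a,b=1}^m$.
\end{lemma}

\begin{proof}
Call the determinant $G_m$, with $G_0=1$, and let
$f=T_{N,\Lambda}^{-1/2}u_{N,\Lambda}$. Then $\int_0^{2\pi}ff^*\,d\theta=I_N$,
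and $G_m$ is the Gram determinant of $f(\theta_1),\dots,f(\theta_m)\in\C^N$.
If $P$ is the orthogonal projection onto the orthogonal complement of these
vectors, then $G_{m+1}=G_m\|Pf(\theta_{m+1})\|^2$. Since $P$ has rank $N-m$
unless $G_m=0$,
\begin{equation}\label{eq:step}
  \int_0^{2\pi}G_{m+1}\,d\theta_{m+1}=G_m\tr P=(N-m)\,G_m,
  \qquad 0\le m<N.
\end{equation}
By Vandermonde's determinant, $G_N$ is a constant multiple of $p_{N,\Lambda}$.
Its integral is $N!$ by~\eqref{eq:step}, so $p_{N,\Lambda}=G_N/N!$.
Now apply~\eqref{eq:step} to the last $N-m$ variables.
\end{proof}

The case $m=1$ and the diagonal of~\eqref{eq:main} give the density of states.

\begin{theorem}[Baik]\label{thm:dos}
Assume~\eqref{eq:w0}. For all positive integers $n,\lambda,L$ and all
$\xi\in\R$,
\begin{equation}
  \rho_{nL,\lambda L}\Big(\frac\xi L\Big)=\frac1nK_{n,\lambda}(\xi,\xi).
\end{equation}
For $n=1$ the right-hand side equals $w(e^{i\lambda\xi})/w_0$.
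\end{theorem}

For general $m$ we obtain the following limit.

\begin{theorem}[Baik]\label{thm:corr}
Fix $w$ satisfying~\eqref{eq:w0} and positive integers $n,\lambda,m$.
For all $\xi_1,\dots,\xi_m\in\R$,
\begin{equation}\label{eq:limit}
  \lim_{L\to\infty}\frac1{L^m}
  R_m^{nL,\lambda L}\Big(\frac{\xi_1}L,\dots,\frac{\xi_m}L\Big)
  =\det\bigg[\frac{\sin(\frac12(\xi_a-\xi_b))}{\frac12(\xi_a-\xi_b)}\,
   K_{n,\lambda}(\xi_a,\xi_b)\bigg]_{a,b=1}^m .
\end{equation}
The error is $O(L^{-2})\prod_{a}w(e^{i\lambda\xi_a})$ uniformly on compact
sets. In particular the convergence is uniform on compact sets if $w$ is
bounded. For $n=1$ the limit equals
\begin{equation}\label{eq:limit1}
  \prod_{a=1}^m\frac{w(e^{i\lambda\xi_a})}{w_0}\cdot
  \det\bigg[\frac{\sin(\frac12(\xi_a-\xi_b))}{\frac12(\xi_a-\xi_b)}
  \bigg]_{a,b=1}^m .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:GM} and Theorem~\ref{thm:main}, for $nL\ge m$ the expression
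under the limit is
$\det[\frac1LD_L(\frac{\xi_a-\xi_b}L)K_{n,\lambda}(\xi_a,\xi_b)]$.
Taking $\prod_a w(e^{i\lambda\xi_a})$ out of the determinant replaces
$K_{n,\lambda}(\xi_a,\xi_b)$ by $v_n(\xi_a)^*T_{n,\lambda}^{-1}v_n(\xi_b)$,
which is bounded and independent of $L$. It remains to note that
$\frac1LD_L(\frac xL)=\frac{\sin(x/2)}{x/2}+O(L^{-2})$ for bounded $x$.
Formula~\eqref{eq:limit1} follows from~\eqref{eq:K1}.
\end{proof}

\subsection{When $N/\Lambda$ is large}

The weight in Theorem~\ref{thm:main} is arbitrary, so it may depend on $n$.
Let $W$ be a real function on the circle such that $e^{-nW}$ is integrable for
every positive integer $n$. In this subsection $n=N/\Lambda$ is an integer and
$w=e^{-nW}$. For $\Lambda=1$ this is the usual ensemble with weight $e^{-NW}$.
As in \cite{Baik}, its limiting behavior is taken as a hypothesis. There the
number $\sigma$ below is the density of the equilibrium measure at $e^{ix}$.

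\begin{theorem}[Baik]\label{thm:slow}
Fix $x\in\R$ and suppose that $\rho_{N,1}(x)\to\sigma<\infty$ as $N\to\infty$.
Then $\rho_{N,\Lambda}(x/\Lambda)\to\sigma$ as $N/\Lambda\to\infty$ through the
integers. Suppose also that $\sigma>0$ and that, for all $m$ and all real
$\xi_1,\dots,\xi_m$,
\begin{equation}\label{eq:sine}
  \frac1{(\sigma N)^m}R_m^{N,\Lambda}
  \Big(\frac x\Lambda+\frac{\xi_1}{\sigma N},\dots,
       \frac x\Lambda+\frac{\xi_m}{\sigma N}\Big)
  \to\det\bigg[\frac{\sin(\pi(\xi_a-\xi_b))}{\pi(\xi_a-\xi_b)}\bigg]_{a,b=1}^m
\end{equation}
when $\Lambda=1$ and $N\to\infty$. Then~\eqref{eq:sine} holds whenever
$N/\Lambda\to\infty$ through the integers.
\end{theorem}

\begin{proof}
We follow Baik's deduction, with $\lambda=1$ and $L=\Lambda$.
Theorem~\ref{thm:dos} gives $\rho_{N,\Lambda}(x/\Lambda)=\rho_{n,1}(x)$.
By Lemma~\ref{lem:GM} and Theorem~\ref{thm:main}, the left-hand side
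of~\eqref{eq:sine} is $\det[s_{ab}k_{ab}]$, where
\[
  s_{ab}=\frac1\Lambda D_\Lambda\Big(\frac{\xi_a-\xi_b}{\sigma N}\Big),
  \qquad
  k_{ab}=\frac1{\sigma n}
  K_{n,1}\Big(x+\frac{\xi_a}{\sigma n},\,x+\frac{\xi_b}{\sigma n}\Big).
\]
By~\eqref{eq:D}, $s_{ab}$ is an average of numbers $e^{it}$ with
$|t|\le|\xi_a-\xi_b|/(2\sigma n)$, so $s_{ab}\to1$. The matrix $[k_{ab}]$ is
positive semidefinite and its diagonal entries tend to $1$ by hypothesis, so
it is bounded. Hence $\det[s_{ab}k_{ab}]-\det[k_{ab}]\to0$, and $\det[k_{ab}]$
has the required limit by hypothesis.
\end{proof}

\subsection{When $N/\Lambda$ is arbitrary}\label{sec:general}

We return to a fixed weight $w$. By~\eqref{eq:T}, each moment matrix is the
upper left corner of the larger ones with the same weight. For this reason
Lemma~\ref{lem:kron} also determines the kernel when $N$ and $\Lambda$ have no
common factor. We set $K_{0,1}=0$ and $D_0=0$.

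\begin{theorem}\label{thm:general}
Assume~\eqref{eq:w0}. Let $N,\Lambda$ be positive integers, and write
$N=n\Lambda+k$ with integers $n\ge0$ and $0\le k<\Lambda$. Then
\begin{equation}\label{eq:general}
  K_{N,\Lambda}\Big(\frac\xi\Lambda,\frac\eta\Lambda\Big)
  =D_k\Big(\frac{\xi-\eta}\Lambda\Big)K_{n+1,1}(\xi,\eta)
  +D_{\Lambda-k}\Big(\frac{\xi-\eta}\Lambda\Big)K_{n,1}(\xi,\eta).
\end{equation}
Suppose that $w$ is fixed, $\Lambda\to\infty$ and
$N/\Lambda\to\alpha\in(0,\infty)$. Put $\nu=\lfloor\alpha\rfloor$ and
$\tau=\alpha-\nu$. Then for all $m$ and all real $\xi_1,\dots,\xi_m$,
\begin{equation}
  \frac1{\Lambda^m}R_m^{N,\Lambda}
  \Big(\frac{\xi_1}\Lambda,\dots,\frac{\xi_m}\Lambda\Big)
  \to\det\big[S_\alpha(\xi_a,\xi_b)\big]_{a,b=1}^m,
\end{equation}
where
\begin{equation}\label{eq:S}
  S_\alpha(\xi,\eta)
  =\frac{\sin(\frac\tau2(\xi-\eta))\,K_{\nu+1,1}(\xi,\eta)
        +\sin(\frac{1-\tau}2(\xi-\eta))\,K_{\nu,1}(\xi,\eta)}
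        {\frac12(\xi-\eta)} .
\end{equation}
\end{theorem}

\begin{proof}
The matrix $T_{N,\Lambda}$ is the upper left $N\times N$ corner of
$T_{(n+1)\Lambda,\Lambda}=T_{n+1,1}\otimes I_\Lambda$. Its indices
$j=q\Lambda+r$ form two groups: $0\le r<k$ with $0\le q\le n$, and
$k\le r<\Lambda$ with $0\le q<n$. We write $j-\frac{N-1}2$ in the two groups as
\[
  \Big(q-\frac n2\Big)\Lambda+\Big(r-\frac{k-1}2\Big)
  \qquad\text{and}\qquad
  \Big(q-\frac{n-1}2\Big)\Lambda+\Big(r-k-\frac{\Lambda-k-1}2\Big),
\]
respectively. Listing the first group before the second, and omitting a group
if it is empty, we get
\begin{align*}
  u_{N,\Lambda}(\theta)
  &=\big(u_{n+1,1}(\Lambda\theta)\otimes v_k(\theta)\big)\oplus
    \big(u_{n,1}(\Lambda\theta)\otimes v_{\Lambda-k}(\theta)\big),\\
  T_{N,\Lambda}
  &=(T_{n+1,1}\otimes I_k)\oplus(T_{n,1}\otimes I_{\Lambda-k}).
\end{align*}
Substitution in~\eqref{eq:K} gives~\eqref{eq:general}.

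If $h/\Lambda\to\gamma$, then
$\frac1\Lambda D_h(\frac x\Lambda)\to\frac{\sin(\gamma x/2)}{x/2}$.
Along the terms with $N/\Lambda\ge\nu$ we eventually have $n=\nu$, and
$k/\Lambda\to\tau$. Infinitely many terms with $N/\Lambda<\nu$ can occur only
if $\tau=0$. Along them we eventually have $n=\nu-1$, and $k/\Lambda\to1$.
In both cases~\eqref{eq:general} divided by $\Lambda$ tends to
$S_\alpha(\xi,\eta)$, and Lemma~\ref{lem:GM} completes the proof.
\end{proof}

\section{Example}

Take the potential $V(e^{i\theta})=-t\cos\theta$ considered in \cite{Baik},
with $t>0$ fixed, so that $w(e^{i\theta})=e^{t\cos\theta}$. It has one well in
each period. If there is at most one eigenvalue per well, that is
$0<\alpha\le1$, then \eqref{eq:K1} and~\eqref{eq:S} give
\begin{equation}
  S_\alpha(\xi,\eta)
  =\frac{e^{\frac t2(\cos\xi+\cos\eta)}}{w_0}\,
   \frac{\sin(\frac\alpha2(\xi-\eta))}{\frac12(\xi-\eta)} .
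\end{equation}
Hence the product form~\eqref{eq:limit1}, which corresponds to
$\alpha=1/\lambda$, persists for every $\alpha$ in this range.

For $1<\alpha\le2$ we also need to invert
\[
  T_{2,1}=w_0\begin{pmatrix}1&c\\ c&1\end{pmatrix},
  \qquad c=\frac1{w_0}\int_0^{2\pi}e^{t\cos\theta}\cos\theta\,d\theta\in(0,1).
\]
By~\eqref{eq:K},
\begin{equation}
  K_{2,1}(\xi,\eta)
  =\frac{2e^{\frac t2(\cos\xi+\cos\eta)}}{w_0(1-c^2)}
   \Big(\cos\frac{\xi-\eta}2-c\cos\frac{\xi+\eta}2\Big).
\end{equation}
The limiting one-point function is therefore
\begin{equation}
  S_\alpha(\xi,\xi)
  =\frac{e^{t\cos\xi}}{w_0}
   \bigg(2-\alpha+2(\alpha-1)\,\frac{1-c\cos\xi}{1-c^2}\bigg),
  \qquad 1<\alpha\le2 .
\end{equation}
Its integral over a period is $\alpha$, as it should be. In contrast with the
case $\alpha\le1$, it is not proportional to the weight.

\end{document}
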